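# The Price of Markov Exploration in Reinforcement Learning from Human Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much is lost in reinforcement learning from human feedback (RLHF) by exploring with Markov policies, as the information-directed sampling (IDS) algorithms of Qi et al. (2025) do. Although the optimal policy is Markov, the loss is large, and it obeys a square-root law. Let $BR_T^*$ be the optimal Bayesian regret over $T$ episodes, and let $BR_T^{\rm M}$ be the optimum among learners that execute Markov policies. For every tabular problem with a prior on $K$ environments, we prove
$$BR_T^{\rm M}\le \Gamma\sqrt{KT\,(1+BR_T^*)},$$
where $\Gamma$ is quasi-polynomial in the number of states, the episode length $H$ and $\log T$. Our main contribution is a lower bound that matches the dependence on $K$, $T$ and $BR_T^*$, and shows that $\Gamma$ cannot be polynomial. For example, there is a problem with six states, two actions, known transitions, one unknown bit and $H=O(\log T)$ in which one bit of memory gives regret $\tilde O(\sqrt T)$, while every Markov learner has regret $\Omega(T^{3/4})$. No choice of learning target, distance measure or exploration bonus avoids this loss.

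## 1 Introduction

In RLHF, an agent learns from comparisons between trajectories instead of numerical rewards. Comparisons are expensive, so efficient exploration is a central concern. Qi et al. (2025) approach it with IDS. Their basic algorithm maximizes value plus information over Markov policies. Their Approximate-IDS algorithm adds a bonus to each per-step reward and calls a standard RL solver. For both they state a Bayesian regret bound of order $\sqrt{H^3T\log K(\epsilon)}+T_0$ for sufficiently large $T$, where $K(\epsilon)$ is a covering number and $T_0$ is an unquantified constant.

The restriction to Markov policies looks harmless. Every policy has a Markov counterpart with the same state-action occupancies. When rewards are observed, these occupancies determine both the value of a policy and the KL divergence it produces between two environments. A comparison is different: it is sensitive to a small change in reward only when the two returns are close, and keeping them close may require remembering what happened earlier in the episode. This raises the question: *how near can any Markov learner come to the optimal Bayesian regret?*

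**Main contributions:**

1. We construct problems in which $BR_T^*$ is about $R$ and $BR_T^{\rm M}=\Omega(\min\{T,\sqrt{\Phi KRT}\})$. The factor $\Phi$ can be superpolynomial in the size of the MDP (Theorem 4.2).
2. With only two environments, this gives three separations: $T^\beta$ against $T^{(1+\beta)/2}$, $H^2$ against $e^{\Omega(H)}$, and polynomial regret against linear regret for superpolynomially many episodes (Corollary 4.5). These problems satisfy the compactness, density and posterior consistency assumptions of Qi et al.
3. We convert any learner into a Markov learner whose regret matches the lower bound up to a quasi-polynomial factor (Theorem 5.3). Transitions and rewards may both be unknown.

**Highlights on technical novelty:** The hard problems have $H\ge\log T$, so an upper bound with the usual factor $e^{O(H)}$ would not identify the exponent of $T$. We avoid this factor by removing memory from one segment of the episode at a time. Each removal perturbs the return, and we cancel the perturbation exactly using other segments (Appendices A.2 and B).

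**Comparisons with related works:** Existing RLHF guarantees account for the flatness of the link function through a worst-case derivative bound (Pacchiano et al., 2021; Wu and Sun, 2023) or through posterior consistency (Qi et al., 2025). Our benchmark is the best learner for the same prior, and our lower bound holds on problems that this learner finds easy. We know of no earlier separation of this kind for RLHF with the expected-return objective.

## 2 Related Works

**RLHF and IDS:** In standard RL with priors independent across layers, Hao and Lattimore (2022) show that regularized IDS is exactly planning in an MDP with augmented rewards. Qi et al. (2025), building on Moradipari et al. (2023), retain this form by including the unobserved rewards in the information term. Our proofs do not use their regret bounds. Wang et al. (2023) observe that purely ordinal comparisons can leave the optimal policy undetermined. The lottery in our construction uses the same idea.

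**Markov and history-dependent policies:** Memory is known to help when the objective is nonlinear in the trajectory. Examples are once-per-episode labels (Chatterji et al., 2021), state entropy (Mutti et al., 2022), return distribution matching (Lazzati and Metelli, 2025) and max@$k$ (Poiani et al., 2026). In our setting a Markov policy is optimal, and memory helps only in learning it.

**Combinatorial tools:** Our guessing game adapts the binary-search adversary for halfspaces of Maass and Turán (1994). Our algorithm follows the halving principle of Littlestone (1988). The use of sunflowers to find equal subset sums is due to Erdős and Sárközy (1992). Dissociated sets are a standard tool (Tao and Vu, 2006), and our exchange step is in the spirit of Eisenbrand and Shmonin (2006).

## 3 Preliminaries

### 3.1 Notations

The squared Hellinger distance is $\mathsf h^2(p,q)=\sum_x(\sqrt{p(x)}-\sqrt{q(x)})^2$. We write $\|x\|$ for the distance from a real number $x$ to the nearest integer. The symbols $O,\Omega,\gtrsim,\asymp$ hide absolute constants, and $\tilde O$ also hides powers of $\log T$.

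### 3.2 Finite-horizon MDPs

An environment has $H$ layers, at most $S$ states per layer, $A<\infty$ actions, a fixed initial state, transition kernels $P_h$ and mean rewards $r_h(s,a)\in[0,1]$. The return of a trajectory is $r(\tau)=\sum_h r_h(s_h,a_h)$. A known prior is supported on environments $\mathcal E_1,\dots,\mathcal E_K$.

A *policy* may randomize and may depend on the current episode so far. It is *Markov* if its action distribution depends only on the layer and the state. Qi et al. call such policies stationary.

### 3.3 Interaction protocol

A known Markov baseline $\pi_0$ is fixed. In episode $t$, the learner selects a policy $\pi^t$ using its past observations and private randomness. It observes independent trajectories $\tau_0\sim\pi_0$ and $\tau_1\sim\pi^t$, and a bit $o$ with
$$\mathbb P(o=1\mid\tau_0,\tau_1)=\sigma\big(r(\tau_1)-r(\tau_0)\big),\qquad \sigma(x)=1/(1+e^{-x}).$$
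A *Markov learner* always selects a Markov policy. Its computation and its memory between episodes are unrestricted.

### 3.4 Value function and Bayesian regret

Let $g_j(\pi)$ be the optimal expected return in $\mathcal E_j$ minus that of $\pi$. With $V^*,Q^*$ the optimal value functions of $\mathcal E_j$, telescoping gives, for every policy,
$$g_j(\pi)=\mathbb E_j^\pi[f_j(\tau)],\qquad f_j(\tau)=\sum_h\big(V_h^*(s_h)-Q_h^*(s_h,a_h)\big)\in[0,H^2].\tag{1}$$
We call the summands *gaps*. The Bayesian regret is $\mathbb E\sum_{t\le T}g_j(\pi^t)$, with $j$ drawn from the prior. Its infimum over all learners is $BR_T^*$, and its infimum over Markov learners is $BR_T^{\rm M}$.

## 4 The Lower Bound

### 4.1 A guessing game in which errors cannot cancel

Fix an integer $b\ge1$. Put $d=\lceil b/\log_2(b+1)\rceil$, $k=bd$ and $M=k2^b$. The game has $d$ phases of $b$ rounds, and each phase starts with the interval $[0,2^b]$.

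In a round of phase $i$, let $u$ be the midpoint of the current interval. The round has weight $v=M(b+1)^{i-1}+u$. Nature tosses a fair coin $x\in\{0,1\}$, and the player makes a guess $g\in\{0,1\}$. The interval is then replaced by its left half if $g=0$ and by its right half if $g=1$.

The total error is $Z=\sum(x-g)v$, summed over all $k$ rounds. Since $(b+1)^{d-1}\le2^b$, we have $|Z|\le Z_{\max}\triangleq2k^24^b$.

**Lemma 4.1.** *$Z=0$ if and only if every guess equals its coin.*

*Proof.* Suppose $Z=0$, and let $n_i$ be the sum of $x-g$ over phase $i$. Since $|\sum(x-g)u|<M$, reducing modulo $M$ gives $\sum(x-g)u=0$. Hence $\sum_i n_i(b+1)^{i-1}=0$, and $|n_i|\le b$ forces every $n_i=0$.

Let $\mu_i$ be the midpoint of the final interval of phase $i$. It follows that $\sum(x-g)(u-\mu_i)=0$. If $g=0$ then $u>\mu_i$, and if $g=1$ then $u<\mu_i$. Every wrong guess therefore contributes a positive term, so there is none. The converse is immediate. ∎

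### 4.2 Constructing the environments

Let $K=2^{q+1}$ and $K\le R\le T$. Set
$$\Lambda=1+\log(100T),\quad U=2q+2,\quad G=4\Lambda U(Z_{\max}+1),$$
$$\eta=\tfrac12\min\big\{1,\sqrt{2^kKR/T}\big\},\qquad \delta=\eta K/R.$$
The unknown parameters are a sign $\theta\in\{\pm1/6\}$ and a secret $w\in\{0,1\}^q$, independent and uniform.

We measure each reward by its excess over $1/2$, and keep this excess in $[-1/6,1/6]$. A *corridor of value $z$* is a path of $O(1+|z|)$ states with total excess $z$, on which actions have no effect. All routes are padded with zero-excess steps so that they merge and end at the required layers. One *marked* state in the last layer has excess $\theta$.

With probability $\eta$, the initial state leads to the *exam*, where there are two actions. The safe action collects nothing. The *lottery* passes through a corridor of value $\pm G/2$, with a uniformly random sign, and ends at the marked state.

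Otherwise the trajectory goes to the *hub*. With conditional probability $\delta$ it is *lucky* and arrives through a corridor of value $G$. If it is unlucky, it arrives through a corridor of value $0$. At the hub the agent either *quits*, collecting nothing more, or *probes*. A probe has four parts.

1. It passes through a corridor of value $-G$.
2. It plays the guessing game. In each round, the coin selects a corridor of value $\Lambda Uxv$, the two corridors merge, and the guess selects a corridor of value $-\Lambda Ugv$.
3. It plays $q$ further rounds. In round $l$, a fair coin $x_l'$ selects a corridor of value $-\Lambda\mathbf 1\{x_l'\ne w_l\}$. After a merge, a guess $g_l'$ selects a corridor of value $-\Lambda\mathbf 1\{g_l'\ne w_l\}$, and these merge too.
4. It ends at the marked state.

During a probe, the state records only the current interval (in part 2) and, inside a corridor, the bit that selected it. Thus $S\le2^b+4$, $A=2$ and $H=\Theta(G)$. Let $Y\in\{0,\dots,2q\}$ count the mismatches with $w$ in part 3. The total excesses are as follows.

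| Trajectory | Total excess |
|---|---|
| safe action, or unlucky quit | $0$ |
| lucky quit | $G$ |
| lottery | $\pm G/2+\theta$ |
| unlucky probe | $-G+\Lambda(UZ-Y)+\theta$ |
| lucky probe | $\Lambda(UZ-Y)+\theta$ |

The baseline takes the lottery at the exam and quits at the hub. Call a probe *perfect* if it is lucky and $Z=Y=0$.

The right answer at the exam depends on $\theta$, and essentially only perfect probes reveal it. A learner with memory can probe only when lucky and can copy every coin. A Markov learner can do neither.

### 4.3 Regret analysis

Define $\Phi(n)=n^{\log_2n/\log_2\log_2(2n)}$.

**Theorem 4.2.** *Let $n,K\ge2$ be powers of two, let $T\ge2^{12}$, and let $K\le R\le T$. There is a problem with known transitions, a uniform prior on $K$ environments, $S\le n+4$, $A=2$ and $H=O(n^3\log K\log T)$ such that*
$$BR_T^*=O\big((R+KH)\log T\big),\qquad BR_T^{\rm M}\ge2^{-9}\min\big\{T,\sqrt{\Phi(n)KRT}\big\}.$$
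*The first bound is attained with one bit of memory within each episode.*

The proof is in Appendix A.1.

**Remark 4.3.** For $K=2$ only one reward is uncertain, so the prior is a product over layers. A mean $r\in[1/3,2/3]$ is realized by the density equal to $3-4r$ on $[0,1/2]$ and $4r-1$ on $(1/2,1]$. These densities lie in $[1/3,5/3]$, and the segment between the two environments is compact in the $\ell_g$-distance of Qi et al.

The posterior is also consistent under every learner. In each episode, exactly one trajectory visits the marked state with probability at least $\eta$, so the Hellinger affinity of the two histories decays geometrically. For $K>2$, our prior is correlated across layers.

**Remark 4.4.** For $K=2$, the theorem also holds if the learner selects both policies and pays regret for both. See the end of Appendix A.1.

### 4.4 Applications

**Corollary 4.5.** *There are families of problems with $K=A=2$ and known transitions that have each of the following properties.*

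1. *For any fixed $\beta\in(0,1)$: $S\le6$, $H=O(\log T)$, $BR_T^*=\tilde O(T^\beta)$ and $BR_T^{\rm M}=\Omega(T^{(1+\beta)/2})$.*
2. *$S\le6$, $BR_T^*=O(H^2)$ and $BR_T^{\rm M}=e^{\Omega(H)}$.*
3. *$S$, $H$ and $BR_T^*$ are polynomial in $n$, while $BR_T^{\rm M}\ge2^{-9}T$ at $T=\lfloor\Phi(n)\rfloor$.*

*Proof.* Take $(n,R)=(2,T^\beta)$, then $(n,R)=(2,2)$, and then $R=2$ with $n$ large. ∎

Both algorithms of Qi et al. are Markov learners for every partition and regularization parameter. Consider part 1 with $\beta=1/2$. Their tabular rate $\tilde O(H^2\sqrt{SAT})$ is attainable there with no burn-in, but not by a Markov learner. In any such guarantee for a Markov learner, either this $T$ is not yet "sufficiently large" or $T_0=\Omega(T^{3/4})$.

## 5 A Matching Markov Algorithm

### 5.1 Informative Markov policies

Let $D_{ij}(\pi)$ be the squared Hellinger distance between the laws of $(\tau_0,\tau_1,o)$ in $\mathcal E_i$ and $\mathcal E_j$ when $\pi$ is played. Let $D_{ij}^*$ and $D_{ij}^{\rm M}$ be its maxima over all policies and over Markov policies. We compare them through the following planning result.

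**Proposition 5.1.** *Let $n$ be an integer larger than an absolute constant. Consider an MDP with $S,H\le n$ and scores $z_h(s,a)\in\{0,\dots,n\}$. If some policy has total score exactly $c$ with probability $p\ge e^{-n}$, then some Markov policy does so with probability at least $p\exp(-\log^{10}n)$.*

Put $N=\max\{3,S,H,\log T\}$.

**Proposition 5.2.** *Let $T\ge3$. There is $\Gamma_0=\exp(O(\log^{10}N))$ such that $D_{ij}^*\ge T^{-2}$ implies $D_{ij}^{\rm M}\ge D_{ij}^*/\Gamma_0$.*

The proofs are in Appendices A.2 and A.3.

### 5.2 Algorithm description

Put $R=1+BR_T^*$ and assume $T\ge\max\{3,K,R\}$. By fixing a random seed, choose a learner $\mathsf A$ with Bayesian regret at most $R$ whose policy is a function of its past observations. Let $t=\lceil\sqrt{TR/K}\rceil\le T$. Some episode $t'\le t$ contributes at most $R/t$ to the Bayesian regret of $\mathsf A$. Let $\mathbb P_j$ be the law in $\mathcal E_j$ of the history $\mathcal D$ before that episode, and let $\mathsf A(\mathcal D)$ be the policy chosen in it.

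The algorithm simulates $\mathsf A$ in one candidate environment. It spends real episodes only on ruling out the environments for which the simulation could be misleading.

**Algorithm 1 (Markov emulation).** Start with $V=\{1,\dots,K\}$ and repeat the following phase.

1. For each $j\in V$, let $\gamma_j$ be the largest number such that some Markov policy $\pi_j$ has $D_{jl}(\pi_j)\ge\gamma_j$ for at least half of the $l\in V$. Let $V_j$ be the set of these $l$. Choose $i\in V$ minimizing $\gamma_i$.
2. Simulate $\mathcal D\sim\mathbb P_i$ and set
$$B=\{j\in V:D_{ij}^*>1/t\}\cup\{j\in V:D_{ij}^*\ge T^{-2},\ \mathbb P_j(\mathcal D)<\mathbb P_i(\mathcal D)/4\}.$$
3. For each $j\in B$, play $\pi_j$ for $n_j=\lceil10\log T/\gamma_j\rceil$ episodes. For each $l\in V_j$, flag whichever of $j,l$ gives these data the smaller likelihood, breaking ties arbitrarily. After all tests, delete the flagged indices from $V$.
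4. If all of $B$ was deleted, stop. In all remaining episodes, play a Markov policy $\bar\pi$ with the same occupancies in $\mathcal E_i$ as $\mathsf A(\mathcal D)$.

Such a $\bar\pi$ is obtained by using, at each layer and state, the conditional action distribution of $\mathsf A(\mathcal D)$ in $\mathcal E_i$ (Puterman, 1994, Section 5.5). The algorithm is cut off after $T$ episodes.

### 5.3 Regret bound for Algorithm 1

**Theorem 5.3.** *For every tabular problem and every prior on $K$ environments,*
$$BR_T^{\rm M}\le\exp\big(O(\log^{10}N)\big)\sqrt{KT\,(1+BR_T^*)}.$$

*Proof.* If $T<\max\{3,K,R\}$, the bound $HT$ suffices. Otherwise we analyze Algorithm 1 without the cutoff, which can only increase the regret.

Summing out one episode at a time gives $\sum_{\mathcal D}\sqrt{\mathbb P_i\mathbb P_j}\ge(1-D_{ij}^*/2)^t$. Hence $\mathsf h^2(\mathbb P_i,\mathbb P_j)\le tD_{ij}^*$. On the event $\mathbb P_j<\mathbb P_i/4$ we have $\mathbb P_i\le4(\sqrt{\mathbb P_i}-\sqrt{\mathbb P_j})^2$, so
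$$\mathbb P_i\big(\mathbb P_j(\mathcal D)<\mathbb P_i(\mathcal D)/4\big)\le4tD_{ij}^*.\tag{2}$$

**Step 1** (Length of exploration). In a phase that does not stop, some $j\in B$ survives, so all of $V_j$ is deleted. There are therefore at most $1+\log_2K$ phases.

Take a Markov policy $\pi$ attaining $D_{ij}^{\rm M}$. By the triangle inequality, each $l\in V$ has $\max\{D_{il}(\pi),D_{jl}(\pi)\}\ge D_{ij}^{\rm M}/4$. Thus, for $j\in B$, Proposition 5.2 gives
$$\gamma_j=\max\{\gamma_i,\gamma_j\}\ge D_{ij}^{\rm M}/4\ge D_{ij}^*/(4\Gamma_0).$$
So $n_j=O(\Gamma_0\log T/D_{ij}^*)$. By (2), $j$ enters $B$ with probability at most $4tD_{ij}^*$. Exploration therefore lasts $O(\Gamma_0Kt\log^2T)$ episodes in expectation.

**Step 2** (The true index survives). The true index loses a given likelihood comparison with probability at most the Hellinger affinity, which is at most $(1-\gamma_j/2)^{n_j}\le T^{-5}$. It takes part in at most $2K(1+\log_2K)\le2T^2$ comparisons. It is thus deleted with probability at most $2T^{-3}$.

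**Step 3** (The final policy). Let $j$ be the true index. Since $p\le2q+2(\sqrt p-\sqrt q)^2$, we have $\mathbb E_pf_j\le2\mathbb E_qf_j+2H^2\mathsf h^2(p,q)$. Apply this to pass from $\mathcal E_j$ to $\mathcal E_i$, use the equality of occupancies there, and pass back. By (1),
$$g_j(\bar\pi)\le4g_j(\mathsf A(\mathcal D))+6H^2D_{ij}^*.$$

If $j$ is never deleted, then $j\notin B$ in the last phase. In that case $D_{ij}^*\le1/t$, and either $\mathbb P_i(\mathcal D)\le4\mathbb P_j(\mathcal D)$, or the event in (2) occurs with $D_{ij}^*<T^{-2}$. The second alternative has probability at most $4/t$ in each phase. Each phase therefore contributes at most
$$16\,\mathbb E_{\mathcal D\sim\mathbb P_j}\big[g_j(\mathsf A(\mathcal D))\big]+10H^2/t$$
to the expected suboptimality of $\bar\pi$ on the event that $j$ survives. The prior average of the first term is at most $16R/t$.

Combining the three steps, the Bayesian regret is $O\big((H\Gamma_0Kt+H^2TR/t)\log^2T\big)$. Substituting $t$ proves the theorem. ∎

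Theorem 4.2 with $n=2$ matches this bound up to a factor $T^{o(1)}$ throughout the range $K\le R\le T/K$. Part 3 of Corollary 4.5 shows that the leading factor cannot be polynomial in $N$.

## 6 Conclusion

Under preference feedback, exploring with Markov policies can raise the optimal Bayesian regret from $R$ to $\sqrt{KRT}$, and this is the worst case up to a quasi-polynomial factor. An IDS method that competes with the best learner for every prior must therefore use memory within episodes.

Two questions remain. The logarithm of the worst-case leading factor lies between $\log^2N/\log\log N$ and $\log^{10}N$ in order, and we have not determined it. Algorithm 1 is also only an information-theoretic construction, and we do not know an efficient version.

## A Proofs of the Theorem and Propositions

### A.1 Proof of Theorem 4.2

Use Section 4.2 with $b=\log_2n$. Then $2^k\ge\Phi(n)$, and $k\le b^2$ gives the bound on $H$. Also $\delta\le\eta\le1/2$ and $\eta T\ge32$. Fix a Markov learner.

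**Step 1** (Uninformative feedback). Define $\tilde r(\tau)$ from the table by replacing $\theta$ with $0$ and $Y$ with $1$. This function of the trajectory does not depend on $(\theta,w)$. We claim that, unless $\tau_1$ is a perfect probe,
$$\big|\sigma(r(\tau_1)-r(\tau_0))-\sigma(\tilde r(\tau_1)-\tilde r(\tau_0))\big|\le e^{1-\Lambda}=\frac1{100T}.\tag{3}$$

If neither trajectory visits the marked state, or both are lotteries, the two arguments of $\sigma$ are equal. In every other case they have the same sign and absolute value at least $\Lambda-1$, which gives (3).

To check this, first consider a lucky probe compared with a trajectory of excess $0$. If $Z\ne0$, both $UZ-Y$ and $UZ-1$ are nonzero integers with the sign of $Z$. If $Z=0$, then $Y\ge1$ and both are negative integers. In the remaining cases, $|\Lambda(UZ-Y)|$ and $|\Lambda(UZ-1)|$ are at most $G/4$. Apart from $\theta$, the two excesses then lie in fixed ranges separated by at least $G/4\ge\Lambda$.

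The *null run* is the run of the learner with feedback generated from $\tilde r$. It is independent of $(\theta,w)$. Couple it with the real run by sharing all randomness, including a uniform variable for each feedback bit. By (3), outside an event of probability $1/100$, the two runs have the same trajectories up to and including the first perfect probe of the null run.

**Step 2** (Perfect probes are rare). Under a Markov policy, the decision at the hub is independent of luck. The state at each guess is determined by earlier guesses, so the guesses are independent of the coins. Given the past and the decision to probe, the probe is therefore lucky with all $k+q$ guesses equal to their coins with probability $\delta2^{-k-q}$.

By Lemma 4.1, a perfect probe is such a probe that also has $x'=w$. Since $w$ is independent of the null run, each of its probes is perfect with probability
$$\delta2^{-k}4^{-q}=\frac{4\eta}{2^kKR}\le\frac1{\eta T}.$$
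Put $N_0=\lfloor\eta T/8\rfloor\ge\eta T/16$. With probability at least $7/8$, none of the first $N_0$ probes of the null run is perfect.

**Step 3** (Markov regret). The number of exam visits in the null run is binomial with mean $\eta T$. By Chebyshev's inequality, it is at least $\eta T/2$ with probability at least $7/8$. Since $\theta$ is independent of this run, at least half of its exam answers are wrong with probability at least $1/2$.

The favorable events of Steps 1–3 hold together with probability at least $1/2-1/8-1/8-1/100>1/8$. The real run then contains either $N_0$ probes or $\eta T/4$ wrong answers. Probing has gap at least $3G/4-1/6\ge1$, and a wrong answer has gap $1/6$. By (1), the Bayesian regret is at least $\eta T/192$, which proves the lower bound.

**Step 4** (A learner with memory). For the first $t_0=\lceil CK\log T/\delta\rceil$ episodes, or until the horizon ends, probe exactly when lucky and copy each coin. Answer the exam arbitrarily. One bit suffices: it stores the luck, and then the latest coin. Each episode has regret at most $\eta+\delta H$.

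Count the episodes in which $\tau_1$ is a probe, $\tau_0$ is an unlucky quit, and $o=1$. The first two conditions hold with probability $\nu=(1-\eta)^2\delta(1-\delta)\ge\delta/8$. The probe is then perfect with probability $2/K$, in which case it wins with probability $\sigma(\theta)$. Otherwise it wins with probability at most $1/(100T)$.

Since $\sigma(1/6)>0.54$, the count is binomial with success probability at least $1.08\nu/K$ if $\theta>0$, and at most $0.93\nu/K$ if $\theta<0$. For a large constant $C$, Chernoff's bound shows that the threshold $t_0\nu/K$ identifies $\theta$ with error probability at most $1/T$. Afterwards, always quit and answer the exam accordingly. The regret is at most $t_0(\eta+\delta H)+1=O((R+KH)\log T)$. ∎

For Remark 4.4, the only new case in Step 1 is a pair of probes. When $q=0$, the two arguments in (3) are then equal. Count the probes of both policies in Steps 2–3. In Step 4, use the baseline as the second policy for $t_0$ episodes, and then commit with both.

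### A.2 Proof of Proposition 5.1

A *segment* is an interval of layers with a specified starting state and ending state. We use a dummy state after layer $H$. For a segment, let $p^*(z)$ be the largest probability, from its starting state, of collecting score exactly $z$ and reaching its ending state. Let $p^{\rm M}(z)$ be the same maximum over Markov policies.

A *plan* divides the episode into consecutive segments with matching boundary states, and gives them target scores that sum to $c$. Each segment is *active* or *frozen*. The *value* of the plan is the product of $p^*$ over active segments and $p^{\rm M}$ over frozen segments, evaluated at their targets.

We start with one active segment and value at least $p$. If all segments are frozen, concatenating their Markov policies succeeds with probability at least the value. We reach this situation with two operations.

**Step 1** (Split). Halve an active segment. By a union bound over the middle state and the score of the first half, some choice of these reduces the value by a factor at most $S(n^2+1)\le2n^3$. A segment of length one has $p^*=p^{\rm M}$ and is frozen at no cost.

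**Step 2** (Exchange). Let $m$ and $L$ be as in Lemmas B.1 and B.2. Suppose there are at least $L$ active segments and the value is at least $e^{-2n}$. Lemma B.1 gives each active segment a vector $(x_1,\dots,x_m)$ whose coordinates sum to zero. Lemma B.2 gives disjoint groups $F_1,\dots,F_m$ of active segments with a common size $f\ge1$ and a common vector sum.

For a cyclic shift $s$, add to the target of each segment in $F_i$ its coordinate $x_{i+s}$, with indices modulo $m$. Freeze the group that uses $x_1$. The total change of targets is the sum of the coordinates of the common vector, which is zero. So the result is a plan.

Over the $m$ shifts, each of the $mf$ segments uses each coordinate once. By (5), the product of the $m$ ratios of new value to old value is at least $n^{-10m^2f}$. Some shift therefore loses a factor at most $n^{10mf}$, which is $n^{10m}$ per newly frozen segment.

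**Step 3** (Iteration). Exchange until fewer than $L$ segments are active, then split all active segments, and repeat. After $\lceil\log_2H\rceil$ rounds everything is frozen. There are $O(L\log n)$ splits, and hence $O(L\log n)$ frozen segments. The total loss is at most
$$\exp\big(O(Lm\log^2n)\big)=\exp\big(O(\log^9n\,\log\log n)\big)\le\exp(\log^{10}n)\le e^n.$$
The same bound applies at every intermediate stage. By induction the value stays at least $e^{-2n}$, as Step 2 requires. ∎

### A.3 Proof of Proposition 5.2

Write $D=D_{ij}$ and $D^*=D_{ij}^*$, and let $\pi$ attain $D^*$. Let $D^{\rm tr}$ be the squared Hellinger distance between the two laws of $(\tau_0,\tau_1)$. Let $u$ and $v$ be the return differences under the rewards $r^i$ and $r^j$, and set
$$D^{\rm pr}(\pi)=\mathbb E_i^\pi[\varphi(u,v)],\qquad\varphi(u,v)=\mathsf h^2\big(\mathrm{Ber}(\sigma(u)),\mathrm{Ber}(\sigma(v))\big).$$

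Apply the triangle inequality through the environment with the transitions of $\mathcal E_i$ and the rewards of $\mathcal E_j$. Together with $D^{\rm tr}\le D$, it gives $D\le2D^{\rm tr}+2D^{\rm pr}$ and $D^{\rm pr}\le4D$ for every policy.

Maximizing $D^{\rm tr}$ means minimizing the survival probability under the substochastic kernels $\sqrt{P_h^iP_h^j}$. By backward induction, a Markov policy does this. We may therefore assume $D^{\rm pr}(\pi)\ge D^*/4$.

**Step 1** (Choose a scale). Let $F=\arcsin\sqrt\sigma$. Then $\varphi(u,v)=4\sin^2\big((F(u)-F(v))/2\big)$ and $F'(x)=1/(4\cosh(x/2))$. Consequently
$$\varphi(u,v)\le(u-v)^2/16,\qquad\varphi(u,v)\asymp\min\{1,|u-v|\}^2\,\kappa(u,v),$$
where $-\log\kappa(u,v)$ is the distance from $0$ to the interval with endpoints $u,v$.

Pairs with $|u-v|<1/T$ contribute at most $D^*/16$ to $D^{\rm pr}(\pi)$. So some dyadic $\Delta\in[1/(2T),1]$ satisfies $\Delta^2\mathbb E_i^\pi[\kappa\mathbf 1\{|u-v|\ge\Delta\}]\gtrsim D^*/\log T$.

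If $|x|\ge\Delta$ and $\omega$ is uniform on $(0,1/\Delta]$, then $\|\omega x\|\ge1/4$ with probability at least $1/3$. We can thus fix $\omega\in(0,1/\Delta]$ with
$$\Delta^2\,\mathbb E_i^\pi\big[\kappa(u,v)\mathbf 1\{\|\omega(u-v)\|\ge1/4\}\big]\gtrsim D^*/\log T.\tag{4}$$

**Step 2** (Discretize). The *signature* of a trajectory consists of the sums along it of
$$\lfloor Hr_h^i\rfloor,\qquad\lfloor Hr_h^j\rfloor,\qquad\big\lfloor8H\,\mathrm{frac}\big(\omega(r_h^i-r_h^j)\big)\big\rfloor.$$
Replace $\tau_1$ by any trajectory with the same signature, and call the new differences $u',v'$. Then $u$ and $v$ move by at most $1$, and $\omega(u-v)$ moves by at most $1/8$ modulo $1$. So $\kappa$ changes by a factor at most $e$, and on the event in (4) we have $|u'-v'|\ge\Delta/8$. For every $\tau_0$, this gives
$$\varphi(u',v')\gtrsim\Delta^2\kappa(u,v)\mathbf 1\{\|\omega(u-v)\|\ge1/4\}.$$

**Step 3** (Remove memory). There are $O(H^6)$ signatures, so one signature of $\tau_1$ carries an $\Omega(H^{-6})$ share of (4). Its probability is $p\gtrsim T^{-2}H^{-6}/\log T$. In base $8H^2+1$, the signature is the total of a single per-step score of size $O(H^5)$.

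Apply Proposition 5.1 in $\mathcal E_i$ with $n=N^{O(1)}$. It gives a Markov policy $\pi'$ that produces this signature with probability at least $p\exp(-O(\log^{10}N))$. Since $\tau_0$ is independent of $\tau_1$, Step 2 yields $D^{\rm pr}(\pi')\ge D^*\exp(-O(\log^{10}N))$. Finally, $D(\pi')\ge D^{\rm pr}(\pi')/4$. ∎

## B Technical Lemmas

We work in the setting of Proposition 5.1, with the notation of Appendix A.2.

### B.1 Short zero-sum lists of errors

**Lemma B.1.** *There is an integer $m=O(\log^2n)$, at least $2$ and depending only on $n$, with the following property. If a segment has $p\triangleq p^*(z)\ge e^{-2n}$, then there are integers $x_1,\dots,x_m\in[-n^2,n^2]$ with sum zero such that*
$$p^{\rm M}(z+x_1)\prod_{i=2}^mp^*(z+x_i)\ge(p\,n^{-10})^m.\tag{5}$$

*Proof.* Let $I$ be the interval of layers of the segment.

**Step 1** (Resample the memory). Let $W_h(s,y)$ be the largest probability, from state $s$ at layer $h$, of collecting exactly $y$ more and reaching the ending state. Let $a_h(s,y)$ be an optimal action.

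Conditioned on success, the optimal policy generates a Markov chain on pairs $(s,y)$. With $a=a_h(s,y)$, it moves to $(s',y-z_h(s,a))$ with probability
$$P_h(s'\mid s,a)\,W_{h+1}\big(s',y-z_h(s,a)\big)/W_h(s,y).$$
Let $\mu_h$ be its marginal law at layer $h$.

Modify the chain so that, on arriving at $(s_h,y_h)$, it draws a fresh $y_h'\sim\mu_h(\cdot\mid s_h)$ and moves on from $(s_h,y_h')$. This preserves every marginal $\mu_h$. Define the *jump*
$$\xi_h=\big(y_h'-y_h,\ \lfloor n\log W_h(s_h,y_h')\rfloor-\lfloor n\log W_h(s_h,y_h)\rfloor\big)\in\mathbb Z^2.$$
Given $s_h$, the labels $y_h$ and $y_h'$ are independent and identically distributed. Hence $\xi_h$ has a symmetric law.

For an interval $J\subseteq I$, put $\xi_J=\sum_{h\in J}\xi_h$. A value is *popular for $J$* if $\xi_J$ takes it with probability at least $n^{-9}$. We claim that such a value $(x,\gamma)$ satisfies
$$p^*(z+x)\ge p\,n^{-10}e^{\gamma/n},\tag{6}$$
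and that $p^*$ may be replaced by $p^{\rm M}$ when $J=I$.

To see this, resample only at layers in $J$. This does not change the law of $\xi_J$. On the event $\xi_J=(x,\gamma)$, the chain reaches the ending state with score $z+x$. Now run the corresponding policy in the real MDP: it keeps the label $y$, resamples it in $J$, and plays $a_h$. It acts arbitrarily wherever this rule is undefined. For each labeled path in the event, the ratio of its real probability to its probability under the chain telescopes to
$$p\prod_{h\in J}\frac{W_h(s_h,y_h')}{W_h(s_h,y_h)}\ge p\,e^{\gamma/n-1}.$$
This proves (6). If $J=I$, the policy draws a fresh label at every layer, so it is Markov.

**Step 2** (Good runs). Let $\mathcal X$ be the set of values that are popular for some single layer. By symmetry, $\mathcal X=-\mathcal X$. By (6) and $p^*\le1$, it follows that $\mathcal X\subseteq[-n^2,n^2]\times[-3n^2,3n^2]$.

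Let level $0$ consist of $I$. Obtain level $j+1$ by halving the intervals of level $j$, keeping singletons. Level $\lceil\log_2n\rceil$ contains only singletons, and at most $2n$ distinct intervals occur. A run of the fully resampled chain is *good* if $\xi_J$ is popular for $J$ for each of these intervals.

Each $\xi_h$ takes at most $S(n^2+1)^2\le4n^5$ values. If all jumps lie in $\mathcal X$, each $\xi_J$ lies in a fixed set of at most $21n^6$ values. A run is therefore bad with probability at most $(4n^6+42n^7)n^{-9}\le1/n$.

**Step 3** (Lift to low dimension). Let $b_1,\dots,b_d$ be a maximal subset of $\mathcal X$ whose subset sums are distinct. Then $2^d\le(6dn^2+1)^2$, so $d=O(\log n)$. By maximality, each $\xi\in\mathcal X$ equals $\sum_i\psi_i(\xi)b_i$ for some $\psi(\xi)\in\{0,\pm1\}^d$. Choose $\psi$ to be odd, and extend it by zero outside $\mathcal X$.

Put $\Psi_J=\sum_{h\in J}\psi(\xi_h)$. Symmetry gives $\mathbb E\Psi_I=0$, and $\|\Psi_I\|_\infty\le n$ always. Hence
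$$u\triangleq(d+1)\,\mathbb E[\Psi_I\mid\text{good}]\quad\text{satisfies}\quad\|u\|_\infty\le2(d+1).$$

**Step 4** (Round level by level). Let $\mathcal V_j$ be the set of values of $\Psi_J$ over good runs and intervals $J$ of level $j$. Each element of $\mathcal V_j$ is a sum of at most two elements of $\mathcal V_{j+1}$.

Consider a nonnegative combination of elements of $\mathcal V_j$ with total weight at most $2(d+1)$. By Carathéodory's theorem, we may rewrite it using at most $d+1$ elements and the same total weight. Move the integer part of each coefficient to a list, as that many copies of the element. The remainder has total weight at most $d+1$. It is therefore a nonnegative combination of elements of $\mathcal V_{j+1}$ with total weight at most $2(d+1)$.

Apply this at every level, starting from $u$. The initial weight is exactly $d+1$, so the list receives an element of $\mathcal V_0$. The last remainder has sup norm at most $d+1$. The list thus has $O((d+1)\log n)$ entries, and its sum $v\in\mathbb Z^d$ satisfies $\|v\|_\infty\le3(d+1)$.

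Map the $i$-th unit vector to $b_i$. On good runs this sends $\Psi_J$ to $\xi_J$, so every entry becomes a popular value. For each $i$, append $|v_i|$ copies of $-\mathrm{sgn}(v_i)b_i\in\mathcal X$. We obtain $O(\log^2n)$ popular values $(x_i,\gamma_i)$ that sum to $(0,0)$. One of them, which we place first, is popular for $I$.

Multiplying (6) over the list cancels the factors $e^{\gamma_i/n}$. Padding with $x_i=0$ up to a common length $m$ gives (5). Finally, $|x_i|\le n^2$ because $z$ and $z+x_i$ are both attainable scores. ∎

### B.2 Equal subset sums

We use the sunflower bound of Bell et al. (2021), which refines Alweiss et al. (2021). There is an absolute constant $C_0$ such that, for $m,w\ge2$, any family of at least $(C_0m\log w)^w$ distinct $w$-element sets contains $m$ sets whose pairwise intersections are all equal.

**Lemma B.2.** *Let $m$ be as in Lemma B.1. For some $L=O(\log^5n\,\log\log n)$, every list of $L$ vectors in $\{-n^2,\dots,n^2\}^m$ contains $m$ disjoint nonempty sublists with the same size and the same sum.*

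*Proof.* Put $w=m\lceil\log_2(3n^3)\rceil\le n$ and $L=w\lceil2C_0m\log w\rceil$. There are at least $(L/w)^w$ sublists of size $w$, and their sums take at most $(2wn^2+1)^m\le2^w$ values. So at least $(C_0m\log w)^w$ of them have the same sum. Choose $m$ of these with equal pairwise intersections, and remove the common intersection from each. ∎
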